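# Flux tubes of the Coulomb gas, uniform free energy estimates, and discrete polynuclear growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partition function of $N$ unit charges on a circle in the field of $n$ external point charges, at any inverse temperature $\beta>0$. The external charges may have any real values and any positions, provided that those lying on the circle are nonnegative. We prove that the electrostatic energy and the entropy term determine the logarithm of the partition function up to an error $C_\beta\, n\log(2+Q/n)$. Here $Q/2\pi$ is the maximum of the equilibrium density, and $C_\beta$ depends only on $\beta$. Examples show that this order of error is attained. We also consider discrete polynuclear growth with left-right symmetric but otherwise arbitrary weights, and determine the probability that the height is at most $N$ within a factor $\frac\pi2N^{1/4}$.

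## 1 Introduction

The Dyson gas with external charges describes moments of characteristic polynomials, string emission from decaying D-branes, and heights in growth models. Jokela, Järvinen and Keski-Vakkuri [1] studied it for a fixed number of external charges, all proportional to the number $N$ of particles. They expressed the free energy as an electrostatic energy of order $N^2$ plus an entropy term of order $N$. Their derivation of the second term is heuristic, apart from checks against exactly solvable cases such as the circular Jacobi ensemble [2].

Much has since been proved about such expansions. On the line, the term of order $N$ was identified with error $o(N)$ in [3], under regularity assumptions. For a fixed off-critical analytic potential, one-cut and multi-cut expansions are given in [4, 5]. Johansson and Wolfs [6] reach the constant term on a closed curve when the potential is fixed and smooth and the density is strictly positive. For fixed external charges on the circle, the Fisher–Hartwig formula is now known for every $\beta$ [7], and at $\beta=2$ there are estimates uniform in the positions [8]. One macroscopic bulk charge at $\beta=2$ is treated to constant order in [9], away from the transition.

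These results control the remainder only when the potential, or the number and size of the charges, is essentially fixed. In that setting [4–9] are more precise than what follows. Our aim is one estimate that holds for all configurations. Charges may be microscopic or much larger than $N$, they may collide or approach the circle, and their number may grow with $N$. Gaps may open or merge, and the density may vanish to any order. Theorem 1 proves the expansion of [1] in this generality, with a remainder whose order is attained. For $n$ nonnegative charges of size $O(N)$ in total, the remainder is $O(n\log(2+N/n))$.

The proof cuts the gas along the field lines of the equilibrium configuration. This gives $O(n)$ flux tubes, each conformally equivalent to a strip with uniform background. Insulating walls then give a lower bound on the partition function, and conducting walls give an upper bound.

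Several ingredients are borrowed. The quadratic differential of an equilibrium measure and its strip domains are classical [10, 11]. Comparison of boundary conditions for Coulomb gases is developed in [12]. Parametrization by equilibrium mass is used in [6, 13]. Our Gaussian comparison rests on the model of Killip and Nenciu [14] and on a martingale studied by Chhaibi and Najnudel [15].

Section 2 states the main result and analyzes the potential problem. Section 3 proves the result. Section 4 shows that the remainder is attained by symmetric boundary charges, and Section 5 treats polynuclear growth. Appendix A contains the estimate for a single tube with conducting walls.

## 2 Large $N$ expansion of the partition function

Let $\xi_1,\dots,\xi_n$ be real charges at $w_1,\dots,w_n\in\mathbb C$, and put
$$V(t)=-\sum_a\xi_a\log|e^{it}-w_a|,\qquad k(t)=-\log|2\sin(t/2)|,\qquad \langle\nu,\nu'\rangle=\iint k(t-s)\,d\nu(t)\,d\nu'(s).$$
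With $\mathbb T=\mathbb R/2\pi\mathbb Z$, the partition function is
$$Z=\frac1{N!}\int_{\mathbb T^N}e^{-\beta H}\prod_i\frac{dt_i}{2\pi},\qquad H=\sum_{i<j}k(t_i-t_j)+\sum_iV(t_i).$$
The electrostatic energy $\mathcal E$ is the minimum of $\frac12\langle\mu,\mu\rangle+\int V d\mu$ over positive measures of mass $N$ on $\mathbb T$. From now on $\mu$ is the minimizer. We omit the mutual interaction of the external charges, which adds the same constant to $H$ and $\mathcal E$. Set
$$\gamma=\beta/2,\qquad c_\beta=1-\gamma+\gamma\log\gamma-\log\Gamma(1+\gamma).$$

**Theorem 1.** *Let $\beta>0$ and $N,n\ge1$, and assume that $\xi_a\ge0$ whenever $|w_a|=1$. Then $\mu$ has a continuous density $\rho$. With $Q=2\pi\max\rho$,*
$$\log Z=-\beta\mathcal E+(\gamma-1)\int\rho\log(2\pi\rho)\,dt+c_\beta N+R,\qquad |R|\le C_\beta\,n\log\Big(2+\frac Qn\Big),\tag{1}$$
*where $C_\beta$ depends only on $\beta$. If all $\xi_a\ge0$, then $Q\le N+\sum_a\xi_a$.*

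Without external charges, Dyson's formula [18] for $p$ particles gives
$$Z^{\rm D}_p=\frac{\Gamma(1+\gamma p)}{p!\,\Gamma(1+\gamma)^p}=p^{(\gamma-1)p}e^{c_\beta p+O(1)}.\tag{2}$$
This shows that the summand $(2-\beta)/\beta$ in the order-$N$ coefficient of [1] should read $(2-\beta)/2$.

Below, $C$ and $c$ are positive constants depending only on $\beta$, and
$$\mathcal L=n\log(2+Q/n),\qquad \hat c=c_\beta+\gamma\log2\pi .$$
We often use that $x\log(1+A/x)$ increases with $x$. In particular, at most $Cn$ positive numbers $m_j$ with sum at most $C(Q+n)$ satisfy $\sum_j\log m_j\le C\mathcal L$. Note that $N\le Q$.

### 2.1 The potential problem

We work on the cylinder $\mathbb Y=\mathbb C/2\pi\mathbb Z$. Discard the charges with $\xi_a=0$ or $w_a=0$. Write $w_a=e^{i\tau_a}$ and $\sigma=\frac12\sum_a\xi_a(\delta_{\tau_a}+\delta_{\bar\tau_a})$. On $\mathbb T$ we have $V=k*\sigma$ up to a constant. The constant does not affect $R$, so we drop it.

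Let $U=k*(\mu+\sigma)$. By [17, Theorem I.1.3], $\mu$ is unique and its support avoids the boundary charges. Moreover, for some constant $U_0$, we have $U\ge U_0$ quasi-everywhere on $\mathbb T$ and $U\le U_0$ on the support. Define
$$Y_\nu(t)=\int\cot\frac{t-s}2\,d\nu(s),\qquad y=\frac i{2\pi}Y_{\mu+\sigma}\quad(\operatorname{Im}t>0).$$

**Lemma 1.** *The function $y^2$ extends to a rational function $P\not\equiv0$ of $e^{it}$, of degree at most $4n$ and real on $\mathbb T$. The density of $\mu$ is $\rho=\sqrt{\max(P,0)}$, and it is bounded.*

*Proof.* Fix a nonreal $t$. Vary $\mu$ along the real and imaginary parts of the vector field $u(s)=\cot\frac{t-s}2$. Since $\cot\frac{s-s'}2\,(u(s)-u(s'))=u(s)u(s')+1$, stationarity gives $Y_\mu(t)^2+N^2+2\int Y_\sigma u\,d\mu=0$. Hence
$$Y_{\mu+\sigma}(t)^2=Y_\sigma(t)^2-N^2+2\int\big(Y_\sigma(t)-Y_\sigma(s)\big)\cot\frac{t-s}2\,d\mu(s).$$
The right side is rational in $e^{it}$ and bounded at $\pm i\infty$. Its poles are at most double and lie at the atoms of $\sigma$. It is not identically zero, because $\mu$ has no atoms. It follows that $Y_\mu$ is bounded near the support. So $\mu$ has the bounded density $\operatorname{Re}y(t+i0)=\sqrt{\max(P,0)}$. ∎

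Thus $k*\mu$ is continuous. The function $\Upsilon=U-U_0$ is nonnegative on $\mathbb T$ and vanishes on the support. Locally in the upper half cylinder, $U=-\pi\operatorname{Im}\int y\,dt$. On the part of $\mathbb T$ where $P<0$, we have $|P|^{1/2}=|\Upsilon'|/\pi$.

Suppose that all charges are nonnegative. Then $U+\frac12(N+\sigma(\mathbb Y))\operatorname{Im}t$ is superharmonic for $\operatorname{Im}t>0$ and bounded at $i\infty$, so it is at least $U_0$. Its normal derivative at a point where $\rho>0$ is therefore nonnegative. This gives $2\pi\rho\le N+\sum_a\xi_a$, the last assertion of Theorem 1.

The Hamiltonian splits as
$$H=\mathcal E+F+\sum_i\Upsilon(t_i),\qquad F=\sum_{i<j}k(t_i-t_j)-\sum_ik*\mu(t_i)+\tfrac12\langle\mu,\mu\rangle .\tag{3}$$
We also need the dual form of the energy. Let $\nu$ be a neutral, compactly supported measure of finite energy. Let $g$ be bounded, continuous $|\nu|$-almost everywhere, and of finite Dirichlet integral. Then
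$$\tfrac12\langle\nu,\nu\rangle\ge\int g\,d\nu-\frac1{4\pi}\int|\nabla g|^2,\tag{4}$$
with equality when $g$ is the potential of $\nu$. The same holds in the plane with kernel $-\log|z-z'|$.

### 2.2 Mapping to strips

**Lemma 2.** *There is a set $\mathcal C\subset\mathbb T$ of at most $5n$ points, containing all $2\pi l/n$, with the following property. Let $J$ be a component of $\{\rho>0\}\setminus\mathcal C$, and let $\Phi:(0,\mu(J))\to J$ be its parametrization by mass. Then $\Phi$ extends to a univalent map of the strip $0<\operatorname{Re}\zeta<\mu(J)$ into $\mathbb Y$. The extension commutes with conjugation, is real only for real $\zeta$, and satisfies $P(\Phi)\Phi'^2=1$. The images belonging to different $J$ are disjoint.*

*Proof.* From each point with $\rho>0$, follow the field line $dt/d\tau=i/y(t)$ for $\tau\ge0$. Along it, $U=U_0-\pi\tau$. So the line cannot return to $\mathbb T$. Nor can it reach, in finite time, a point where $U$ is infinite. It therefore exists for all $\tau$ unless it converges to a zero of $y$, possibly at $i\infty$.

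Two lines can only meet at equal values of $\tau$, since $U$ determines $\tau$. By uniqueness of solutions, lines with different starting points are disjoint.

Near a zero of order $r$, the primitive of $y\,dt$ is, up to a constant, a power of a local coordinate with exponent at most $r+1$. So at most $r+1\le2r$ lines end there. This zero and its reflection account for $4r$ zeros of $P$. The starting points of such lines, together with the real zeros of $P$, therefore number at most $4n$. Add the points $2\pi l/n$ to obtain $\mathcal C$.

Define $\Phi(x+i\tau)$ as the point at time $\tau$ on the line from $\Phi(x)$, and reflect for $\tau<0$. The flow is holomorphic and preserves its own vector field. Hence $\partial_x\Phi=1/y(\Phi)$ and $\partial_\tau\Phi=i/y(\Phi)$ for $\tau\geq0$, so $\Phi$ is holomorphic. The remaining claims follow from the disjointness of the lines. ∎

For $m>0$, put $d(\zeta)=\min(\operatorname{Re}\zeta,m-\operatorname{Re}\zeta)$ and define the lens
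$$\Lambda_m=\{\zeta:\ 0<\operatorname{Re}\zeta<m,\ |\arg\cot(\pi\zeta/2m)|<\pi/4\}.$$
It is given by $|\sinh(\pi\operatorname{Im}\zeta/m)|<\sin(\pi\operatorname{Re}\zeta/m)$, so $|\operatorname{Im}\zeta|<d(\zeta)$ in it. Let $G$ be its Dirichlet Green function. On the real segment,
$$G(x,x')=-\log|\tanh(s(x)-s(x'))|,\qquad s(x)=\log\cot(\pi x/2m).$$

For a finite set $X\subset(0,m)$, let $\mathcal D(X)=\frac12\iint G\,d\nu\,d\nu$, where $\nu=\sum_{x\in X}\delta_x-dx$. Each diagonal term $G(x,x)$ is to be replaced by $\lim_{x'\to x}(G(x,x')+\log|x-x'|)$. The following estimate is proved in Appendix A.

**Proposition 1.** *There are $L,m_0,C$, depending only on $\beta$, such that for every integer $m\ge m_0$,*
$$\Xi_m:=\sum_{p\ge0}\frac{e^{-\hat cp}}{p!}\int_{I_m^p}e^{-\beta\mathcal D(X)}\,dX\le m^C,\qquad I_m=\{x:|s(x)|\le\log(m/L)\}.$$

Fix $d_0=1000$. For each arc $J_j$ of Lemma 2 with mass at least $m_0+2d_0+1$, let $m_j=\lfloor\mu(J_j)-2d_0\rfloor$. Shift $\zeta$ so that $\Phi_j$ is univalent on $-d_0<\operatorname{Re}\zeta<m_j+d_0$. We call $\Phi_j([0,m_j])$ a *core*, and put $\Omega_j=\Phi_j(\Lambda_{m_j})$. The mass outside the cores is an integer and is at most $Cn$.

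Lift $\Phi_j$ to $\mathbb C$. Koebe's theorems give, for $\zeta\in\Lambda_{m_j}$,
$$e^{-4}\le\frac{|\Phi_j'(\zeta)|}{\Phi_j'(\operatorname{Re}\zeta)}\le e^4,\qquad \Phi_j(B(\zeta,r))\supset B\big(\Phi_j(\zeta),\tfrac r4|\Phi_j'(\zeta)|\big)\quad(r\le d_0).\tag{5}$$
The first bound comes from integrating $|\Phi_j''/\Phi_j'|\le4/(d+d_0)$ vertically. The arc $J_j$ has length at most $2\pi/n$, so the second gives $\Phi_j'\le4\pi/(d_0n)$ on $[0,m_j]$. Consequently
$$n\le|P|^{1/2}\le Q_1:=10(Q+n)\qquad\text{on }\Omega_j.\tag{6}$$

### 2.3 A local length scale

We need a substitute for $\log\rho$ that is defined on all of $\mathbb Y$. Let
$$A=\min\{Q_1,\max(n,|P|^{1/2})\},\qquad \eta(z)=\sup\Big\{r:\ r\sup_{B(z,r)}A\le1\Big\},\qquad \varrho=\max\Big(A,\frac1{8\eta}\Big),\qquad\psi=\log\varrho .$$
The function $\eta$ is 1-Lipschitz, and
$$1/Q_1\le\eta\le1/n,\qquad 1/(8\eta)\le\varrho\le1/\eta,\qquad \rho\le A\le\varrho\le Q_1.\tag{7}$$

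**Lemma 3.** *On each $\Omega_j$ we have $\varrho=|P|^{1/2}$, so $\psi$ is harmonic there. Moreover,*
$$\int_{\mathbb Y}|\nabla\psi|^2\le C\mathcal L,\qquad\int_{\mathbb T}(\varrho-|P|^{1/2})_+\,dt\le C\mathcal L,\qquad 0\le\int\psi\,d\mu-\int\rho\log\rho\,dt\le C\mathcal L.$$

*Proof.* Let $z=\Phi_j(\zeta)\in\Omega_j$. By (5) and (6), the disc $B(z,1/(8A(z)))$ lies in $\Phi_j(B(\zeta,1/2))$. There $A\le2A(z)$, by the distortion theorem. Hence $\eta(z)\ge1/(8A(z))$, which proves the first claim.

Since $P$ has degree at most $4n$, the area formula gives
$$\int_{\{u\le|P|^{1/2}\le v\}}|\nabla\log|P||^2\le Cn\log(v/u).\tag{8}$$
Thus $\int|\nabla\log A|^2\le C\mathcal L$.

Let $\mathcal X_l$ be the set where $A<1/(8\eta)$ and $2^{-l}\le\eta<2^{1-l}$. Only $O(\log(2+Q/n))$ values of $l$ occur. We claim that each $\mathcal X_l$ is covered by $Cn$ discs of radius $2^{3-l}$.

Take $z\in\mathcal X_l$ and write $\eta=\eta(z)$. Then $|P(z)|^{1/2}<1/(8\eta)$, while $|P|^{1/2}\ge1/\eta$ somewhere in the closed disc of radius $\eta$ about $z$. Suppose that $B(z,2\eta)$ contains no zero or pole of $P$. By the maximum principle, $|P|^{1/2}$ takes both values $1/(8\eta)$ and $1/\eta$ on every concentric circle of radius between $\eta$ and $2\eta$. So this disc contributes at least $c$ to (8), with $u=2^{l-4}$ and $v=2^l$. There can thus be at most $Cn$ disjoint discs $B(z,2\eta(z))$ with centers in $\mathcal X_l$, counting also those that contain a zero or pole. A maximal $2^{3-l}$-separated subset of $\mathcal X_l$ gives the cover.

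On $\mathcal X_l$ we have $\varrho\le2^l$, and $|\nabla\psi|\le2^l$ almost everywhere. So each $\mathcal X_l$ contributes at most $Cn$ to the first two integrals. Elsewhere $\varrho=A\le n+|P|^{1/2}$. This proves the first two bounds.

For the last bound, note that $\varrho=\rho$ on the cores. If $M\le Cn$ is the remaining mass, Jensen's inequality gives $\int\rho\log(\varrho/\rho)\le M\log(2\pi Q_1/M)\le C\mathcal L$. ∎

## 3 Proof of the expansion

Introduce the convex function
$$K(\lambda)=\log\frac1{N!}\int\exp\Big\{-\beta(H-\mathcal E)+\lambda\Big(\sum_i\psi(t_i)-\int\psi\,d\mu\Big)\Big\}\prod_i\frac{dt_i}{2\pi},$$
and the number $K_*=(\gamma-1)\int\psi\,d\mu+N(\hat c-\log2\pi)$. We shall prove
$$K(1-\gamma)\ge K_*-C\mathcal L,\qquad\qquad K(\lambda)\le K_*+C\mathcal L\quad\text{for }\lambda\in\{0,\,2-2\gamma\}.\tag{9}$$
Convexity then gives $K(0)\ge2K(1-\gamma)-K(2-2\gamma)\ge K_*-C\mathcal L$. Since $K(0)=\log Z+\beta\mathcal E$, Theorem 1 follows from the last bound in Lemma 3.

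### 3.1 Insulating walls

We restrict the integral to configurations with exactly $m_j$ particles in the $j$th core. The remaining part of $\mu$ has integer mass $N'\le Cn$. Divide it into consecutive probability measures $\mu_1,\dots,\mu_{N'}$, carried by arcs of lengths $\ell_l$ with $\sum_l\ell_l\le2\pi$. Place one particle in the support of each $\mu_l$. On these configurations all $\Upsilon(t_i)$ vanish.

At $\lambda=1-\gamma$, each particle carries the weight $\varrho^{1-\gamma}dt\ge Q_1^{-\gamma}d\mu$. Average the last $N'$ particles independently over the $\mu_l$. All their cross terms in $F$ have mean zero, so the mean of $F$ is
$$F_{\rm c}-\tfrac12\sum_l\langle\mu_l,\mu_l\rangle\le F_{\rm c}+\tfrac12\sum_l\log\ell_l .$$
Here $F_{\rm c}$ is defined as in (3), using only the particles and background in the cores. By Jensen's inequality, integrating out these particles leaves at least
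$$e^{-\beta F_{\rm c}}\prod_l(Q_1\ell_l)^{-\gamma}\ge e^{-\beta F_{\rm c}-C\mathcal L}.$$

Next we separate the cores. Smear their particles on small circles, and let $\nu=\sum_j\nu_j$ be the resulting charge minus the background. Each $\nu_j$ is neutral. For $g=k*\nu$, the equality case of (4) and the disjointness of the tubes give
$$\tfrac12\langle\nu,\nu\rangle\le\sum_j\Big(\int g\,d\nu_j-\frac1{4\pi}\int_{\Phi_j(\{0<\operatorname{Re}\zeta<m_j\})}|\nabla g|^2\Big).$$

The map $\zeta\mapsto2\cos(\pi\zeta/m_j)$ takes the strip onto the plane slit along two real rays. The function $g$ is invariant under conjugation. Its transplant therefore extends across the slits with the same Dirichlet integral. By (4), the $j$th bracket is at most the planar energy of the image of $\nu_j$.

The background is mapped to a multiple of the arcsine law, whose potential vanishes on $[-2,2]$. Write $t_i=\Phi_j(x_i)$ and $\theta_i=\pi x_i/m_j$, and let the radii tend to zero. We obtain
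$$F_{\rm c}\le\sum_j\Big(F_j^{\rm ins}+\frac12\sum_i\log\Phi_j'(x_i)\Big),\qquad F_j^{\rm ins}=-\sum_{i<l}\log|2\cos\theta_i-2\cos\theta_l|-\frac12\sum_i\log\Big(\frac{2\pi}{m_j}\sin\theta_i\Big),\tag{10}$$
where the inner sums run over the $j$th core. Since $\Phi_j'=1/\varrho$, this says that $e^{-\beta F_{\rm c}}\prod\varrho^{1-\gamma}dt_i\ge\prod_je^{-\beta F_j^{\rm ins}}\prod dx_i$.

The remaining integral is Selberg's [18]:
$$\frac1{m!}\int_{[0,m]^m}e^{-\beta F^{\rm ins}}dx=\Big(\frac m\pi\Big)^{(1-\gamma)m}T_m,\qquad T_m=\frac{4^{\gamma m^2}}{m!}\prod_{l=0}^{m-1}\frac{\Gamma(\frac12+(l+\frac12)\gamma)^2\,\Gamma(1+(l+1)\gamma)}{\Gamma(1+(m+l)\gamma)\,\Gamma(1+\gamma)} .$$
With $x=\gamma m$, the duplication formula gives
$$\frac{T_{m+1}}{T_m}=\frac{2^\gamma\pi}{(m+1)\Gamma(1+\gamma)}\,\frac{\Gamma(x+\frac{\gamma+1}2)\,\Gamma(x+1+\gamma)}{\Gamma(x+\frac12)\,\Gamma(x+1+\frac\gamma2)}=\frac{\pi(2\gamma)^\gamma m^{\gamma-1}}{\Gamma(1+\gamma)}\big(1+O(1/m)\big).\tag{11}$$
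So the integral equals $e^{\hat cm+O(\log m)}$. Multiplying over the cores proves the first inequality in (9).

### 3.2 Conducting walls

Now take an arbitrary configuration. Call a particle *good* if it lies in some $\Phi_j(I_{m_j})$, and *bad* otherwise. Let $X_j\subset I_{m_j}$ be the coordinates of the good particles, and let $N'$ be the number of bad ones.

Smear particle $i$ on a circle of radius $r_i$. For bad particles take $r_i=\eta(t_i)/2$, and for good ones let $r_i\to0$. Let $\nu$ be the smeared charge minus $\mu$.

Smearing does not increase the pair interactions, and it gives the self-energies $-\frac12\log r_i$. It changes the interaction with the background by $\int\log_+(r_i/|t_i-s|)\,d\mu(s)$. For a bad particle this is at most 1, since $\rho\le1/\eta(t_i)$ on $B(t_i,\eta(t_i))$. Therefore
$$F\ge\tfrac12\langle\nu,\nu\rangle+\tfrac12\sum_i\log r_i-N'-o(1).\tag{12}$$

Let $\nu_j$ consist of the smeared good particles of the $j$th core, minus the background on that core. Let $g_j$ be its Green potential in $\Omega_j$, extended by zero. We apply (4) with
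$$g=\kappa\psi+\sum_jg_j,\qquad\text{where }\ \lambda-\beta\kappa=1-\gamma .$$
The $g_j$ have disjoint supports. They are orthogonal to $\psi$ in the Dirichlet product, because $\psi$ is harmonic in $\Omega_j$.

We must bound $g_j$ from below on the bad circles. The function $\pi(d(\zeta)-|\operatorname{Im}\zeta|)$ is a supersolution for the Green potential of $dx$ in the lens. Hence $g_j(\Phi_j(\zeta))\ge-\pi d(\zeta)$.

Suppose that the circle about a bad point $t_i$ contains $\Phi_j(\zeta)\in\Omega_j$. Then
$$|t_i-\Phi_j(\zeta)|=\tfrac12\eta(t_i)\le\frac1{2A(\Phi_j(\zeta))}=\tfrac12|\Phi_j'(\zeta)|.$$
By (5), $t_i=\Phi_j(x)$ for a real $x$ with $|x-\zeta|\le3$. As $x\notin I_{m_j}$, we get $d(\zeta)\le L+3$. Thus $\sum_jg_j\ge-C$ on every bad circle.

By (7), we also have $\psi=\psi(t_i)+O(1)$ on that circle, and $\log r_i=-\psi(t_i)+O(1)$. For a good particle, passing to the coordinate $x$ changes the self-energy by $\frac12\log\Phi_j'=-\frac12\psi$. Combining (4), (12) and Lemma 3 gives
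$$F\ge\sum_j\mathcal D(X_j)-\frac12\sum_i\psi(t_i)+\kappa\Big(\sum_i\psi(t_i)-\int\psi\,d\mu\Big)-CN'-C\mathcal L .$$

By the choice of $\kappa$, each particle in $K(\lambda)$ now carries the measure $\varrho\,dt$, which is $dx$ on the cores. Insert $1=e^{\hat cN}e^{-\hat cN}$, and sum freely over the numbers of particles of each type. This yields
$$e^{K(\lambda)}\le e^{K_*+C\mathcal L}\prod_j\Xi_{m_j}\cdot\exp\Big(C\int_{\rm bad}\varrho\,e^{-\beta\Upsilon}dt\Big).$$

The product is at most $e^{C\mathcal L}$ by Proposition 1. By Lemma 3, the last integral is at most
$$C\mathcal L+\mu(\text{bad set})+\frac1\pi\int_{\{P<0\}}|\Upsilon'|e^{-\beta\Upsilon}dt .$$
The bad set has mass at most $Cn$. The zeros and poles of $P$ divide $\{P<0\}$ into at most $5n$ arcs. On each of them $\Upsilon$ is monotone and nonnegative, so each contributes at most $1/(\pi\beta)$. This proves (9), and with it Theorem 1. ∎

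## 4 Symmetric boundary $n$-point functions

We now show that the order of the remainder is attained. Place $n$ equal charges $\xi>0$ at the $n$th roots of unity, and write $M=N/n$. The map $t\mapsto nt$ reduces the potential problem to that of one charge with background mass $M$, which is solved in [1, 2]. With $\phi(x)=\frac12x^2\log x$,
$$\rho(t)=\frac n{2\pi}\Big(M(M+2\xi)-\xi^2\cot^2\frac{nt}2\Big)_+^{1/2},\qquad Q=n\sqrt{M(M+2\xi)},$$
$$-2\mathcal E=n\,\big[2\phi(\xi)-\phi(2\xi)+\phi(M)+\phi(M+2\xi)-2\phi(M+\xi)\big].$$

First take $\beta=2$, with $M$ an integer and $\xi=M$. The Toeplitz determinant $Z$ splits into $n$ equal blocks, each given by the one-charge formula [1]. In terms of the Barnes function $\mathsf G$,
$$Z=\Big(\frac{\mathsf G(M+1)^3\,\mathsf G(3M+1)}{\mathsf G(2M+1)^3}\Big)^n .$$
We use $\log\mathsf G(x+1)=\phi(x)-\frac34x^2+\frac x2\log2\pi-\frac1{12}\log x+O(1)$, and find
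$$R=-\frac n{12}\log\frac Nn+O(n),\qquad Q=\sqrt3\,N .$$
So (1) is sharp in $n$ and $N$ simultaneously. In general, if $Q=O(N)$, the remainder is $o(N)$ whenever $n=o(N)$. This example, with $M$ large and fixed, shows that the conclusion can fail for $n$ proportional to $N$.

Next let $\beta$ be arbitrary. Fix $N$ and an even $n$ with $M\in\frac12+\mathbb Z$, and let $\epsilon=\xi^{-1/2}\to0$. The potential has $n$ quadratic wells of width of order $\epsilon$. If they hold $N_1,\dots,N_n$ particles, rescaling shows that the contribution to $Z$ is of order
$$e^{-\beta N\min V}\,\epsilon^{\,N+\gamma\sum_lN_l(N_l-1)}.$$
The largest terms have $N_l=M\pm\frac12$. The formulas above give $Q\asymp1/\epsilon$ and
$$\mathcal E=N\min V-\tfrac12nM^2\log\epsilon+O(1),\qquad\int\rho\log\rho=-N\log\epsilon+O(1).$$
Hence $R=-\frac\beta8\,n\log Q+O_{N,n,\beta}(1)$. Thus for no $\beta$ can the bound in (1) be replaced by one that is $o(\mathcal L)$ as $Q/n\to\infty$.

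## 5 Bulk $n$-point functions and polynuclear growth

Let $a_1,\dots,a_n\in(0,1)$. Consider discrete polynuclear growth driven by an $n\times n$ matrix of independent entries, with $\Pr(x_{ij}=l)=(1-a_ia_j)(a_ia_j)^l$. The height $h^\square$ of the level-1 path is the last passage time of this matrix. It satisfies [1, 18]
$$\Pr(h^\square\le N)=Z\prod_{i,j}(1-a_ia_j),\tag{13}$$
where $Z$ is taken at $\beta=2$ with unit charges at the $a_j$.

For equal $a_j$, the lower tail was studied in [20], evaluated to leading order in [1], and expanded to constant order in [9]. We allow arbitrary $a_j$. There is only one flux tube in this case, so the error does not depend on $n$.

For $0<\kappa\le1$, define $b_j\in(0,1)$ by
$$\frac{b_j}{(1+b_j)^2}=\kappa\,\frac{a_j}{(1+a_j)^2}.$$
Choose the largest $\kappa$ for which $\sum_j2b_j/(1-b_j)\le N$, and put
$$\mathcal I=\sum_{i,j}\log\frac{1-b_ib_j}{1-a_ia_j}-\frac{N^2}2\log\kappa-2N\sum_j\log\frac{1+a_j}{1+b_j}.$$

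**Theorem 2.** *For all $n,N\ge1$ and all $a_1,\dots,a_n\in(0,1)$,*
$$\frac2\pi\,N^{-1/4}e^{-\mathcal I}\le\Pr(h^\square\le N)\le e^{-\mathcal I}.$$

*Proof.* We first find $\mathcal E$. For unit charges at the $b_j$, the density
$$\frac1{2\pi}\Big(N+n-\sum_j\frac{1-b_j^2}{|e^{it}-b_j|^2}\Big)$$
is nonnegative, with its only minimum at $t=0$. It makes the total potential constant, so it is the equilibrium density. Its energy is $\frac12\sum_{i,j}\log(1-b_ib_j)$. If $\kappa=1$, this solves our problem.

Otherwise use the variable $u=\cos^2(t/2)$. The total potential of an even measure and the charges $a_j$ is
$$-\frac12\int\log(4|u-u'|)\,d\mu(u')-\frac12\sum_j\log\big|(1+a_j)^2-4a_ju\big|.\tag{14}$$
Push the equilibrium measure for the $b_j$ forward by $u\mapsto\kappa u$. Then (14) is constant on $[0,\kappa]$. The density in $u$ vanishes like a square root at $\kappa$, so the derivative of (14) vanishes there. Since (14) is convex on $[\kappa,1]$, it is no smaller on the gap. We have therefore found $\mu$. Scaling the energy gives
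$$2\mathcal E=\mathcal I+\sum_{i,j}\log(1-a_ia_j).$$
By (13), it remains to show that $\frac2\pi N^{-1/4}\le Ze^{2\mathcal E}\le1$.

For the upper bound we use Szegő's inequality [19, Chapter 6]. For real $f\in H^{1/2}(\mathbb T)$, the $N\times N$ Toeplitz determinant of $e^f$ is at most $\exp(N\hat f_0+\sum_{l\ge1}l|\hat f_l|^2)$. Since $V\ge U_0-k*\mu$, this gives
$$Z\le e^{-2NU_0+\langle\mu,\mu\rangle}=e^{-2\mathcal E}.$$

For the lower bound, observe that all charges in (14) are positive and lie on the real $u$-axis. A field line leaving that axis moves away from it and never meets a zero of the field. The line from $t=\pi$ is the ray $u<0$, where the field does not vanish either. The proof of Lemma 2 therefore maps the whole arc $\{\rho>0\}\setminus\{0\}$ to a single strip of width $N$.

Inequality (10) applies to this strip. By (11) with $\gamma=1$, and Wallis's product,
$$Ze^{2\mathcal E}\ge\frac{T_N}{(2\pi)^N}=\prod_{m=0}^{N-1}\frac{\Gamma(m+1)^2}{\Gamma(m+\frac12)\Gamma(m+\frac32)}=\frac2\pi\prod_{m=1}^{N-1}\prod_{l>m}\Big(1-\frac1{4l^2}\Big).$$
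Finally, $1-\frac1{4l^2}\ge(1-l^{-2})^{1/4}$ and $\prod_{l>m}(1-l^{-2})=m/(m+1)$. So the right side is at least $\frac2\pi N^{-1/4}$. ∎

For equal weights, $\mathcal I$ reduces to the exponent in [1]. In general it vanishes for $N\ge\sum_j2a_j/(1-a_j)$, which extends the saturation height found there.

## Appendix A. The gas in a conducting lens

We prove Proposition 1 by comparing two copies of the lens with one Dyson gas. The notation in this appendix is local.

### A.1 Dyson gas

For holomorphic functions on the unit disc vanishing at 0, write
$$(f,g)=\operatorname{Re}\sum_ll\,f_l\bar g_l,\qquad\|f\|^2=\frac1\pi\int|f'|^2 .$$
Let $\mathcal G=\sum_{l\ge1}\mathcal G_lz^l$, where the $\mathcal G_l$ are independent, circularly symmetric complex Gaussians with $\mathbb E|\mathcal G_l|^2=2/(\beta l)$.

Given $w_1,\dots,w_p$ on the unit circle, take weights $\varpi_i$ with the Dirichlet$(\gamma,\dots,\gamma)$ law, and put
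$$f_0(z)=\sum_i\log(1-z\bar w_i),\qquad M(z)=\sum_i\frac{\varpi_i}{1-z\bar w_i},\qquad b=\mathbb E_\varpi\log M .$$
For $p=0$, set $f_0=b=0$. Note that $\operatorname{Re}M\ge\frac12$, so $|\operatorname{Im}b|\le\pi/2$.

**Lemma 4.** *Let the $w_i$ form the circular $\beta$-ensemble. If $\Psi\ge0$ is convex and continuous for locally uniform convergence, then $\mathbb E\Psi(f_0+b)\le\mathbb E\Psi(\mathcal G)$.*

*Proof.* The case $p=0$ is Jensen's inequality, so let $p\ge1$. Take independent rotation-invariant variables $\alpha_0,\alpha_1,\dots$, with $|\alpha_0|=1$ and $|\alpha_l|^2\sim\mathrm{Beta}(1,\gamma l)$ for $l\ge1$. By [14, Proposition 4.2], the measure with Verblunsky coefficients $\alpha_{p-1},\dots,\alpha_0$ has the law of $\sum_i\varpi_i\delta_{w_i}$, with the weights independent of the points.

Its $p$th reversed orthogonal polynomial is $e^{f_0}$. The corresponding polynomial of the second kind is $e^{f_0}(2M-1)$ [19, Section 3.2]. Averaging their two Szegő recursions gives
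$$e^{f_0}M=(0\ \ 1)\,\mathsf A_0\mathsf A_1\cdots\mathsf A_{p-1}\binom01,\qquad \mathsf A_l=\begin{pmatrix}z&-\bar\alpha_l\\-\alpha_lz&1\end{pmatrix}.$$
Multiplication by $\mathsf A_l$ takes a row $(u,v)$ to $(z(u-\alpha_lv),\,v-\bar\alpha_lu)$, and it preserves the inequality $|u|\le|z||v|$. The increment $\log(1-\bar\alpha_lu/v)$ of $\log v$ has conditional mean zero, by rotation invariance. So $f_0+\log M$ is a martingale in $p$.

The traces $\sum_i\bar w_i^{\,l}$ converge jointly in law to independent complex Gaussians of variance $2l/\beta$, with bounded second moments [16]. The Taylor coefficients of $\log M$ are bounded by $\pi$. They tend to zero in probability, because those of $M-1$ do.

Hence the martingale converges coefficientwise in $L^2$ to a copy of $\mathcal G$. Conditioning on the points gives $f_0+b=\mathbb E[\mathcal G\mid w_1,\dots,w_p]$. Jensen's inequality finishes the proof. ∎

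### A.2 Comparison of the energies

Put $S=\log m$ and $S_0=\log(m/L)$. We shall choose $L$ large, and then $m_0\ge L^2$ large. Until $L$ is fixed, constants do not depend on it.

Map two copies of $(0,m)$ to the unit circle by $w=e^{\pm i\pi x/m}$. Use the coordinate $v=s+i\theta$ defined by $z=\tanh(v/2)$. The disc becomes $|\theta|<\pi/2$, and the two half circles become the lines $\theta=\pm\pi/2$. The two lenses become the strips $|\theta\mp\pi/2|<\pi/4$. Let $G$ now denote the Green function of their union, and $\mathcal D$ the sum of the two energies.

Consider $p$ particles with $|s_i|\le S_0$, and set $q=p-2m$. Let $\lambda_a$ be harmonic measure on the circle seen from $\tanh(a/2)$. It has density $1/(2\pi\cosh(s-a))$ on each line, and $\lambda_0$ is uniform. The charge in the lenses is $\nu=\sum_i\delta_{w_i}-2m\lambda_0$. We neutralize it with a charge spread over all scales:
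$$\lambda'=\frac1{2S_0}\int_{-S_0}^{S_0}\lambda_a\,da,\qquad\nu'=\nu-q\lambda',\qquad h(z)=\frac1{2S_0}\int_{-S_0}^{S_0}\log\Big(1-z\tanh\frac a2\Big)da .$$
The potential of $\nu'$ in the disc is $-\operatorname{Re}f$, where $f=f_0-qh$. For any holomorphic $g$ with $g(0)=0$,
$$(g,h)=-\frac1{2S_0}\int_{-S_0}^{S_0}\operatorname{Re}g\Big(\tanh\frac a2\Big)da .\tag{15}$$

Let
$$F_0=-\sum_{i<j}\log|w_i-w_j|+\frac p2\log\frac m\pi .$$
This is the Dyson energy, with self-energies renormalized in the coordinate $x$, as in $\mathcal D$. With the same convention, the logarithmic energy of $\nu'$ is $F_0-q(f_0,h)+\frac12q^2\|h\|^2$.

Write $E=\partial_vf$ and $e(\theta)=\int|E(s+i\theta)|^2ds$. By Plancherel's theorem, $e$ is convex. The logarithmic energy of $\nu'$ minus its Green energy equals $\frac1{4\pi}$ times the Dirichlet integral of its potential, after harmonic replacement in the lenses. By Dirichlet's principle, we may bound this using the extension that is constant in $\theta$ across each lens. Reflection in the circle and convexity then give the bound
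$$\frac1{2\pi}\Big[\int_{-\pi/4}^{\pi/4}e(\theta)\,d\theta+\frac\pi4\big(e(\tfrac\pi4)+e(-\tfrac\pi4)\big)\Big]\le\frac12\mathcal A(f),\qquad \mathcal A(f):=\frac{e(\frac\pi4)+e(-\frac\pi4)}2 .$$

Since $\lambda'$ has density at least $c/S_0$ on $|s|\le S_0$, we have $\iint G\,d\lambda'd\lambda'\ge c/S_0$. Expanding $\nu=\nu'+q\lambda'$ in $\mathcal D$ now yields
$$F_0-\mathcal D\le\tfrac12\mathcal A(f)+q(f_0,h)-\tfrac12q^2\|h\|^2-\frac{cq^2}{S_0}-q\iint G\,d\nu'd\lambda' .\tag{16}$$

### A.3 Error terms

Let $\mathcal A_S$ be $\mathcal A$ with its integrals restricted to $|s|\le S$. Define
$$\mathcal B(f)=\sum_{\theta\in\{0,\pm\pi/4\}}\int_{-S}^S|\partial_v^2f|^2ds,\qquad W=L+\mathcal B(f)^{1/2}+\frac{|q|}{\sqrt{S_0}},\qquad \chi(s)=\begin{cases}1+S_0-|s|,&|s|\le S_0,\\ e^{S_0-|s|},&|s|>S_0.\end{cases}$$
All pointwise estimates below are on the three lines $\theta\in\{0,\pm\pi/4\}$. Put $E_0=\partial_vf_0$.

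**The field.** We claim that
$$|E|+|E_0|\le CW\chi .\tag{17}$$
For $w=\tanh(v'/2)$, we have
$$\partial_v\log(1-z\bar w)=\frac12\Big(\tanh\frac{v-\bar v'}2-\tanh\frac v2\Big).$$
Integrating this over $a$, and using Cauchy's estimate, gives $|\partial_vh|+|\partial_v^2h|\le C\chi/S_0$. The same formula gives, with $\zeta=e^{S_0-v}$,
$$E_0=-\zeta\,\mathcal W(\zeta)+\frac p{1+e^v},\qquad\mathcal W(\zeta)=\sum_i\frac1{\zeta+iu_i},\qquad u_i=\pm e^{S_0-s_i}.$$
Here $|u_i|\ge1$. If $|\zeta|\le|\zeta_0|=1$ and both points lie in the sector $|\arg\zeta|\le\pi/4$, then
$$|\mathcal W(\zeta)-\mathcal W(\zeta_0)|\le C\sum_iu_i^{-2}\le C\operatorname{Re}\mathcal W(\zeta_0).$$
Also $pe^{-S_0}\le CW$. Therefore
$$|E(s+i\theta)|\le Ce^{S_0-s}\big(|E(S_0+i\theta)|+W\big)\qquad(s\ge S_0).$$

Choose $s=S_0+s_1$, with $s_1$ an absolute constant making the prefactor $1/2$, and require $\log L\ge s_1$. The values of $E$ at $S_0+i\theta$ and $S_0+s_1+i\theta$ differ by at most $\sqrt{s_1\mathcal B(f)}$. It follows that $|E(S_0+i\theta)|\le CW$. The same argument applies at $-S_0$, and Cauchy–Schwarz handles $|s|\le S_0$. This proves (17). In particular,
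$$\mathcal A(f)-\mathcal A_S(f)\le CL^{-2}W^2 .\tag{18}$$

**The last term of (16).** Let $\bar\nu$ be the projection of $\nu'$ to the $s$-axis, and put $g_r(s)=-\log|\tanh rs|$. On $\theta=0$,
$$(\operatorname{Re}E)'=\tfrac12\operatorname{sech}^2*\,\bar\nu,\qquad \iint G\,d\nu'd\lambda_a=\Big(g_1*\frac{\operatorname{sech}}{2\pi}*\bar\nu\Big)(a).$$
The Fourier transforms of $g_r$, $\operatorname{sech}$ and $\operatorname{sech}^2$ are respectively
$$\frac\pi\omega\tanh\frac{\pi\omega}{4r},\qquad \pi\operatorname{sech}\frac{\pi\omega}2,\qquad\frac{\pi\omega}{\sinh(\pi\omega/2)}.$$
They show that
$$\iint G\,d\nu'd\lambda_a=\pi^{-2}\,\partial_a\big(g_1*g_{1/2}*\operatorname{Re}E\big)(a).$$
Averaging over $a$ leaves only boundary terms at $\pm S_0$. The kernel $g_1*g_{1/2}$ decays exponentially, so (17) gives
$$\Big|q\iint G\,d\nu'd\lambda'\Big|\le\frac{C|q|W}{S_0}\le CS_0^{-1/2}W^2 .\tag{19}$$

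**The correction $b$.** Since $\operatorname{Im}b$ is bounded in the strip, $|\partial_vb|+|\partial_v^2b|\le C$. Hence
$$\mathcal B(f)\le2\mathcal B(f+b)+CS.\tag{20}$$
We claim also that
$$\Theta:=\sum_\theta\int_{-S}^S\chi\,|\partial_vb|\,ds\le CL^{-1/2}W .\tag{21}$$
If $p<m$, then $W\ge m/\sqrt S$ while $\Theta\le CS^2$. So (21) holds for large $m$.

Suppose that $p\ge m$, and put $\delta=me^{-|s|}$, which is at least 1 for $|s|\le S$. The mean of $M$ over the weights is $\bar M=1-p^{-1}\sinh v\,E_0$. Thus
$$|\partial_v\bar M|\le C(|E_0|+|E_0'|)/\delta .$$
On our lines, $|1-z^2|\asymp1-|z|^2\asymp e^{-|s|}$. The variance formula for Dirichlet weights gives
$$\operatorname{Var}_\varpi(\partial_vM)\le\frac C{p^2}\sum_i\frac1{|1-z\bar w_i|^2}=\frac Cp\,\frac{2\operatorname{Re}\bar M-1}{1-|z|^2}\le\frac C\delta\Big(1+\frac{|E_0|}\delta\Big).$$
Using $|M|\ge\frac12$, (17), and the bound on $\partial_v^2h$, we obtain
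$$|\partial_vb|\le C\big(\delta^{-1/2}+(W\chi+|E'|)/\delta\big).$$
Since $\delta=Le^{S_0-|s|}$, integration over $|s|\le S$ gives
$$\int\chi\,\delta^{-1/2}\le CL^{-1/2},\qquad\int\chi^2/\delta\le C/L,\qquad\int\chi^2/\delta^2\le C/L .$$
Together with Cauchy–Schwarz for the term containing $E'$, these prove (21).

By (17), (15) and $b(0)=0$,
$$\mathcal A_S(f)\le\mathcal A_S(f+b)+CW\Theta,\qquad |q(b,h)|\le W\Theta .$$

We insert these bounds, with (18), (19) and (21), into (16). The total error is at most $C(L^{-1/2}+S_0^{-1/2})W^2$. Now fix $L$, and then $m_0$, so large that this is at most
$$\tfrac1{40}\mathcal B(f)+\frac{cq^2}{2S_0}+L^2,$$
with $c$ as in (16). Put $\tilde f=f_0+b$ and $\mathcal Q=\mathcal A_S+\frac1{10}\mathcal B$. Using (20), we arrive at
$$F_0-\mathcal D\le\tfrac12\mathcal Q(\tilde f-qh)+q(\tilde f,h)-\tfrac12q^2\|h\|^2-\frac{cq^2}S+CS .\tag{22}$$

### A.4 The fluctuation integral

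The right side of (22) is defined for every configuration on the circle. It is a convex continuous function of $\tilde f$. By Lemma 4, followed by the Cameron–Martin shift $\mathcal G\mapsto\mathcal G+qh$, the Dyson gas average of the exponential of $\beta$ times that side is at most
$$e^{CS-cq^2/S}\;\mathbb E\,e^{\gamma\mathcal Q(\mathcal G)} .$$

To bound this expectation, write $\mathcal Q(f)=\|1_{[-S,S]}\mathsf Rf\|_{L^2}^2$. Here $\mathsf Rf$ is the vector of the five weighted restrictions of $\partial_vf$ and $\partial_v^2f$ that occur in $\mathcal Q$. Let $\hat E$ be the Fourier transform of $\partial_vf$ on $\theta=0$. Then
$$\|f\|^2=\int\frac{\sinh\pi\omega}{\pi\omega}\,|\hat E(\omega)|^2\,\frac{d\omega}{2\pi},$$
and $f\mapsto\hat E$ is unitary onto this weighted $L^2$ space. So $\mathsf R\mathsf R^*$ is a Fourier multiplier by matrices of rank one, with nonzero eigenvalue
$$\mathsf k(\omega)=\frac{\pi\omega}{\sinh\pi\omega}\Big[\cosh\frac{\pi\omega}2+\frac{\omega^2}{10}\Big(1+2\cosh\frac{\pi\omega}2\Big)\Big]\le\Big(1+\frac{3\omega^2}{10}\Big)\frac{\pi\omega/2}{\sinh(\pi\omega/2)} .$$
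Since $\pi^2/24>3/10$, we have $1-\mathsf k(\omega)\ge c\min(1,\omega^2)$. Moreover $\mathsf k$ decays exponentially. Hence $\int-\log(1-\mathsf k)\,d\omega<\infty$.

Let $\varepsilon_l$ be the eigenvalues of the compression of $\mathsf R\mathsf R^*$ to $[-S,S]$. Apply Jensen's inequality for the convex function $-\log(1-x)$ to each eigenvector. This gives
$$\log\mathbb E\,e^{\gamma\mathcal Q(\mathcal G)}=\sum_l-\log(1-\varepsilon_l)\le\frac{2S}{2\pi}\int-\log(1-\mathsf k(\omega))\,d\omega\le CS .$$

Finally, by (2), the Dyson gas on a circle of length $2m$ satisfies
$$\frac{e^{-\hat cp}}{p!}\int e^{-\beta F_0}\,dX\le C\Big(\frac p{2m}\Big)^{(\gamma-1)p}\le Ce^{C|q|+Cq^2/m}.$$
Increasing $m_0$ if necessary, we conclude that
$$\Xi_m^2\le e^{CS}\sum_{q\in\mathbb Z}e^{C|q|+Cq^2/m-cq^2/S}\le e^{C'S}=m^{C'} .$$
This proves Proposition 1. ∎
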